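# The price of fusing multiple filters into one distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reductions from nearest neighbor search with AND filters (MultiFilterANN) to unfiltered search that fuse a point's vector and labels into one embedding. A recent reduction of this kind is correct for exact search, but practical indices are approximate. We call the approximation factor that a fusion can tolerate its *contrast*. Suppose points carry at most $s$ labels, queries carry at most $k$, distances span $H$ scales, and each point may be embedded $r$ times.

- The best worst-case contrast in Euclidean space is $1+\Theta\big(r^{1/(2k)}/(H\sqrt{ks})\big)$, with absolute constants. We prove this for $r\le (s/(4096k))^k$ when the label universe is large enough in terms of $s$ and $k$. For $r=1$ and $s\ge 2k$, a universe of $2s$ labels suffices.
- The best contrast in arbitrary metric spaces is exactly $3^{1/H}$, for every $r<\binom sk$.
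- With only $\mathrm{poly}(s)$ labels, tolerating a Euclidean error of $\varepsilon\le1$ still takes $\Omega(\varepsilon^2s/k)^k$ vectors per point. This holds even with recall $1/2$, many probes per query, and a constant number of false candidates per match. It is tight for fixed $k$ and $\varepsilon^2s\ge1$.

Our impossibility results hold in every target dimension, and for embeddings fitted to the dataset. Our Euclidean construction is data-oblivious.

## 1 Introduction

Vector search is often combined with hard constraints. In MultiFilterANN, each data point $x$ has a label set $S_x\subseteq[m]$ and each query $q$ has a label set $S_q$. A point is *feasible* if $S_q\subseteq S_x$, and the task is to find an approximately nearest feasible point.

An attractive approach is to fuse vectors and labels into a single distance, so that any unfiltered index can answer the query. In *Graph-based algorithms for nearest neighbor search with multiple filters*, Anonymous shows that the fusion distance of Wang et al. (2022) can rank an infeasible point first. They then give an asymmetric Euclidean embedding with squared distance
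$$\|q-x\|^2+\lambda\Big(|S_q\setminus S_x|+\tfrac{m-|S_q|}{4}\Big).$$
By their Theorem 6.1, for large $\lambda$ the exact nearest neighbors under this distance are the filtered ones. They also observe that the last term inflates all distances, which is one reason they do not use the embedding directly.

The inflation is severe. If distances range over $[1,\Delta]$, correctness requires $\lambda\ge\Delta^2-1$. For $|S_q|\le m/2$, feasible points at distances 1 and 3 then have fused distances within a factor $1+O(1/(m\Delta^2))$. An index with a larger approximation factor may confuse them.

At the other extreme, building one index per filter loses no accuracy. However, for $k$-label queries it stores a point with $s$ labels $\binom sk$ times. This leaves two questions:

- How much of the inflation can a better embedding, or a non-Euclidean metric, remove?
- Can a moderate number of copies per point recover the accuracy of one index per filter?

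**Our Contributions.** We give tight bounds for both questions, in the parameter ranges stated in Sections 4 and 5.

- We improve the tolerated error from $O(1/(m\Delta^2))$ to $\Omega(1/(\sqrt{ks}\log\Delta))$ for 2-approximate filtered search. This is optimal once $m\ge2s\ge4k$.
- We show that, over large label universes, $r$ copies improve this error by a factor of $\Theta(r^{1/(2k)})$, for all $r\le(s/(4096k))^k$. This is our main result (Theorem 4.1).
- We find the exact optimum in general metrics for $r<\binom sk$, where the $\log\Delta$ loss persists (Theorem 4.2).
- We prove a replication lower bound for polynomial universes that allows imperfect recall, multiple probes and post-filtering (Theorem 5.1).

These are limits on reductions that treat the unfiltered index as a black box. They do not bound the query time of algorithms that read labels while searching, such as the penalized greedy search of Anonymous.

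## 2 Preliminaries

Fix integers $1\le k\le s\le m$, a target approximation $C>1$, and $\Delta\ge\max(2,C)$. The number of distance scales is $H=\lceil\log_C\Delta\rceil$.

An *instance* is a finite labeled dataset in some $\mathbb R^d$ and a finite set of labeled queries. We require $|S_x|\le s$, $1\le|S_q|\le k$ and $1\le\|q-x\|\le\Delta$ for all $x$ and $q$. Distinct points may share a vector.

**Definition 2.1 (Fusion).** *A fusion with replication $r$ maps each query to one point of a metric space, and each data point to between 1 and $r$ points, called its copies. Let $D(q,x)$ be the distance from the image of $q$ to the nearest copy of $x$. The fusion is Euclidean if the space is a Hilbert space.*

**Definition 2.2 (Contrast).** *A fusion has contrast $c\ge1$ if*
$$D(q,y)\ge c\,D(q,x)\quad\text{and}\quad D(q,y)>0$$
*whenever $x$ is feasible for $q$, and $y$ is either infeasible or has $\|q-y\|>C\|q-x\|$.*

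With contrast $c$, any unfiltered index with approximation factor below $c$ returns a $C$-approximate filtered nearest neighbor, if one exists. Conversely, suppose the maps do not depend on the dataset and every $c$-approximate answer is correct. Then two-point datasets show that the contrast is at least $c$.

We also allow maps that depend on the whole instance. For those, Definition 2.2 is a quantitative form of Theorem 6.1 of Anonymous, which concerns any number of requested neighbors. Some such requirement is needed, since a data-dependent query map could otherwise just encode a single answer.

Let $c^*$ be the supremum of all $c$ such that every instance has a Euclidean fusion with replication $r$ and contrast $c$. Define $c^*_{\rm met}$ likewise for arbitrary metrics.

## 3 Related Work

Fused distances for attribute matching appear in NHQ (Wang et al., 2022) and FusedANN (Heidari et al., 2025), and the latter gives approximation guarantees. Under exact attribute matching, each point satisfies only one filter. The losses we prove arise because a point satisfies many overlapping filters. Graph indices such as JAG (Xu et al., 2026) handle subset filters within the search itself.

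With one copy and no vector component, contrast is closely related to the margin of a Boolean matrix (Forster et al., 2003). Weller et al. (2025) study this model for retrieval. Bangachev et al. (2026) show that the matrix of all $s$-sparse rows has margin $\Theta(s^{-1/2})$ and determine the dimension needed to attain it. That margin is the inner-product analogue of our case $k=r=H=1$, and is the closest earlier bound we know. Our one-copy proof uses the standard spectral method of this literature. Replication needs different arguments, because the choice of copy makes the problem non-convex.

Jayaram (2026), Jayaram et al. (2026) and Agarwal et al. (2026) prove that single vectors need high dimension to imitate multi-vector representations. Our lower bounds apply to representations that already use many vectors per point, in unlimited dimension.

We borrow several tools:

- The construction uses the embeddings of Schoenberg (1938) and norm padding (Neyshabur & Srebro, 2015).
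- The constant 3 also appears in Indyk's (2001) reduction from subset queries to $\ell_\infty$ search.
- The main lower bound uses the principle that order-invariant arrays have exchangeable structure (see Kallenberg, 2005). It also extracts a spread subfamily, as in Alweiss et al. (2021).
- Theorem 5.1 uses sign sketches (Charikar, 2002) and a counting argument in the spirit of Ben-David et al. (2002).

## 4 Theoretical Analysis

We begin with Euclidean fusions. Proofs for this section are in Appendix A.

**Theorem 4.1.** (Optimal Euclidean contrast)

*(a) If $1\le r\le(s/k)^k$, a data-oblivious fusion shows that*
$$c^*\ge1+\frac{r^{1/(2k)}}{66H\sqrt{ks}}.$$

*(b) If $r=1$ and $m\ge2s\ge4k$, then*
$$c^*\le 1+\frac{17}{H\sqrt{ks}}.$$

*(c) There is a number $m_0(s,k)$ such that, if $m\ge m_0(s,k)$ and $1\le r\le(s/(4096k))^k$, then*
$$c^*\le1+\frac{64\,r^{1/(2k)}}{H\sqrt{ks}}.$$

*The hard instances in (b) and (c) are one-dimensional.*

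**Summary of the construction.** We cut each label set into blocks and store one copy for every union of $k$ blocks. Each copy then represents only $O(s/r^{1/k})$ labels, so a missing label has a larger effect on the distance. We also replace $\|q-x\|^2$ by $\ln(1+\|q-x\|^2)$, which shares the available gap evenly among the $H$ scales.

**Why no other fusion does better.** Contrast compounds across scales, so it suffices to bound $c^H$ for labels alone. Ramsey's theorem gives a set of labels on which the queries are embedded almost symmetrically. There, a copy that serves too many queries must serve a well-spread family of them. Replacing one label by a fresh one makes the point infeasible for every query in that family, yet barely moves the family's mean embedding. This caps the number of queries one copy can serve.

**Lesson 1:** In the range of Theorem 4.1(c), multiplying the tolerated error by $t$ costs a factor $\Theta(t)^{2k}$ in storage.

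Leaving Euclidean space removes the factor $\sqrt{ks}$, but the dependence on $H$ remains.

**Theorem 4.2.** (Optimal metric contrast) *If $1\le r<\binom sk$, then $c^*_{\rm met}=3^{1/H}$.*

**Lesson 2:** With fewer copies than $k$-label filters per point, no metric keeps a constant contrast as the number of scales grows.

## 5 Studying Practical Relaxations

Practical systems miss some matches, issue several probes, and discard false candidates after retrieval. Their label universes are also far smaller than $m_0(s,k)$. We now show that the replication cost survives these changes, even with no vector component. Proofs are in Appendix B.

A *range scheme* stores vectors in a Hilbert space, each owned by a data point. It assigns to each $k$-set $S\subseteq[m]$ at most $m^k$ *probes*, each with a center and a positive radius. Everything may depend on the dataset.

We say that $S$ *reaches* a stored vector $w$ if $w$ lies in the closed ball of one of its probes. Given an error $\varepsilon$, the vector $w$ is *exposed* to $S$ if its distance to the center of some probe of $S$ is less than $1+\varepsilon$ times the radius. An approximate index must return reached vectors and may return exposed ones.

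- The *recall* is the fraction of feasible pairs $(S,x)$ for which $S$ reaches a vector of $x$.
- The *overhead* is the number of pairs $(S,w)$ with $w$ exposed and its owner infeasible, divided by the number of feasible pairs.

**Theorem 5.1.** (Robust replication bound) *There is an absolute constant $A$ with the following property. Let $B\ge1$, let $N\ge\max\{s,(50Bk)^2\}$ be an integer, and let $m=sN$. There is a dataset of $n=m^{8k}$ points, each with $s$ labels, such that for every $\varepsilon\in(0,1]$, every range scheme with recall at least $1/2$ and overhead at most $B$ stores at least*
$$\frac n8\Big(\frac{\varepsilon^2s}{Ak}\Big)^k$$
*vectors. Conversely, $O(1+\varepsilon^2ks)^k$ vectors per point suffice for recall 1 and overhead 0, with one probe.*

For constant $\varepsilon$, the lower bound is $2^{-O(k)}\binom sk$ vectors per point. The theorem also recovers the bound of Theorem 4.1(c) for polynomial universes, up to a factor $O(k)$.

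**Corollary 5.2.** *If $m\ge2500s^3$ and $1\le r<\frac18(s/(Ak))^k$, then*
$$c^*\le1+O\Big(k\cdot\frac{r^{1/(2k)}}{H\sqrt{ks}}\Big).$$

**Lesson 3:** In the worst case, tolerating constant Euclidean error costs as much as one index per filter, up to a factor $2^{O(k)}$.

**Small-Universe Counterexample.** One might hope that $m\ge2s$ suffices in Theorem 4.1(c), as it does in (b). The communication protocol of Rubinstein (2018) shows otherwise.

**Lemma 5.3.** *Let $s=2^{13}k$, $m=2s$ and $r=2^k$. For all large $k$, we have $c^*\ge1+\Omega(1/H)$.*

Over a large universe, the same $s$, $k$ and $r$ give only $1+\Theta(1/(kH))$. So the size of the universe affects the dependence on $k$. Our proof gives no explicit bound on $m_0$, and we leave open whether the extra factor $k$ in Corollary 5.2 is needed.

## References

M. Agarwal, V. Agrawal, S. Basu, A. Garg, and K. Shiragur. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494, 2026.

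R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

Anonymous. Graph-based algorithms for nearest neighbor search with multiple filters. Manuscript under double-blind review.

K. Bangachev, G. Bresler, J. Kogan, and Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *JMLR*, 2002.

M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.

J. Forster, N. Schmitt, H. U. Simon, and T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 2003.

A. Heidari, W. Zhang, and Y. Xiong. FusedANN: Convexified hybrid ANN via attribute-vector fusion. arXiv:2509.19767, 2025.

P. Indyk. On approximate nearest neighbors under $\ell_\infty$ norm. *JCSS*, 2001.

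R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.

R. Jayaram, H. Lin, V. Mirrokni, and D. P. Woodruff. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393, 2026.

O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

B. Neyshabur and N. Srebro. On symmetric and asymmetric LSHs for inner product search. *ICML*, 2015.

A. Rubinstein. Hardness of approximate nearest neighbor search. *STOC*, 2018.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 1938.

M. Wang, L. Lv, X. Xu, Y. Wang, Q. Yue, and J. Ni. Navigable proximity graph-driven native hybrid queries with structured and unstructured constraints. arXiv:2203.13601, 2022.

O. Weller, M. Boratko, I. Naim, and J. Lee. On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038, 2025.

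H. Xu, G. Blelloch, L. Dhulipala, L. Gottesbüren, R. Jayaram, and J. Łącki. JAG: Joint attribute graphs for filtered nearest neighbor search. arXiv:2602.10258, 2026.

## A Omitted Proofs of Section 4

We use the following fact (Schoenberg, 1938). For every $t>0$, any Hilbert space has a map $\varphi_t$ to unit vectors of another Hilbert space with $\langle\varphi_t(u),\varphi_t(v)\rangle=e^{-t\|u-v\|^2}$.

### A.1 Proof of Theorem 4.1(a)

**Lemma A.1.** *Let $0<\delta\le1$. Suppose each query label set $S$ has a vector and each data label set $T$ has at most $r$ vectors. Suppose the smallest squared distance between them equals a number $a_S\le2$ when $S\subseteq T$, and is at least $a_S+2\delta$ otherwise. Then $c^*\ge1+\delta/(20H)$.*

*Proof.* Let
$$\psi(u)=\ln(1+u^2)=\int_0^\infty(1-e^{-tu^2})\,\frac{e^{-t}}t\,dt.$$
Let $\Psi(x)$ be the function $t\mapsto\varphi_t(x)-\varphi_t(0)$, in the $L^2$ space with weight $e^{-t}/(2t)$. Then $\|\Psi(q)-\Psi(x)\|^2=\psi(\|q-x\|)$.

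Put $\eta=\delta/\psi(\Delta)$. Append $\sqrt\eta\,\Psi(x)$ to each label vector of $x$, and $\sqrt\eta\,\Psi(q)$ to that of $q$. With $S=S_q$, a feasible $x$ has
$$D(q,x)^2=a_S+\eta\,\psi(\|q-x\|)\le a_S+\delta\le3,$$
while an infeasible $y$ has $D(q,y)^2\ge a_S+2\delta$.

For $u\ge1$, we have $\psi(Cu)-\psi(u)\ge\ln\frac{1+C^2}2\ge\ln C$. Also $\psi(\Delta)\le3\ln\Delta\le3H\ln C$. So in both cases of Definition 2.2,
$$D(q,y)^2-D(q,x)^2\ge\delta/(3H).$$
The contrast is at least $\sqrt{1+\delta/(9H)}\ge1+\delta/(20H)$. ∎

To prove part (a), let $b=\max\{k,\lfloor kr^{1/k}/e\rfloor\}$. Then $\binom bk\le r$ and $kr^{1/k}/(2e)\le b\le s$. Put $s'=k\lceil s/b\rceil$, so that $k\le s'\le4es/r^{1/k}$.

Partition $T$ into $b$ possibly empty blocks of size at most $\lceil s/b\rceil$. For each union $U$ of $k$ blocks, store the unit vector $(\mathbf 1_U,\sqrt{s'-|U|})/\sqrt{s'}$. Map $S$ to $(\mathbf 1_S/\sqrt{|S|},0)$. The squared distance is
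$$2-\frac{2|S\cap U|}{\sqrt{|S|s'}}.$$
Some $U$ contains $S$ exactly when $S\subseteq T$. So Lemma A.1 applies with $a_S=2-2\sqrt{|S|/s'}$ and $\delta=1/\sqrt{ks'}$. Since $20\sqrt{4e}<66$, the claim follows. ∎

### A.2 Removing the vectors, and proof of Theorem 4.2

Let $\mathcal T$ be a collection of label sets and let $c>1$. An *$(r,c)$-separation* of $\mathcal T$ gives each $T\in\mathcal T$ at most $r$ copies in a metric space. It also gives each $k$-set $S$ a point $g(S)$ and a threshold $\theta(S)>0$, such that:

- if $S\not\subseteq T$, all copies of $T$ are at distance at least $\theta(S)$ from $g(S)$;
- if $S\subseteq T$, some copy of $T$ is within $\theta(S)/c$ of $g(S)$. We say this copy *serves* $S$.

**Lemma A.2.** *For each finite collection $\mathcal T$ of sets of size at most $s$, there is a one-dimensional instance such that any fusion of it with replication $r$ and contrast $c>1$ yields an $(r,c^H)$-separation of $\mathcal T$ in the same space.*

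*Proof.* Since $C^{H-1}<\Delta$, there is $C'>C$ with $(C')^{H-1}\le\Delta$. For $T\in\mathcal T$ and $0\le j<H$, place a point $x_{j,T}$ with labels $T$ at position $(C')^j$. For each $k$-set $S$, place a query $q_S$ at 0. If $S\subseteq T$ and $S\not\subseteq T'$, then
$$D(q_S,x_{0,T'})\ge c\,D(q_S,x_{H-1,T})\ge c^HD(q_S,x_{0,T}),$$
and the left side is positive. Keep the copies of the points $x_{0,T}$. Let $\theta(S)$ be the minimum of the left side over $T'$, or a sufficiently large number if there is no such $T'$. ∎

For the rest of Appendix A, $\mathcal T$ consists of all subsets of $[m]$ of size at most $s$.

**Lemma A.3.** *If one copy in an $(r,c)$-separation serves distinct sets $S$ and $S'$, then $(c-1)\theta(S)\le2\theta(S')$.*

*Proof.* Let $w$ be that copy. The set $S'$ itself belongs to $\mathcal T$, so it has a copy $w'$ serving $S'$. Since $S\not\subseteq S'$, the triangle inequality along $g(S),w,g(S'),w'$ gives $\theta(S)\le\theta(S)/c+2\theta(S')/c$. ∎

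*Proof of Theorem 4.2.* Take the $(r,c^H)$-separation from Lemma A.2. Since $r<\binom sk$, some copy of an $s$-set serves two sets, say with $\theta(S')\le\theta(S)$. Lemma A.3 gives $c^H\le3$.

Conversely, let $c=3^{1/H}$ and $h(u)=\max\{1,\lceil\log_Cu\rceil\}$. Set $D(q,x)=c^{h(\|q-x\|)-1}$ for feasible pairs and $D(q,x)=3$ otherwise. Put distinct queries at distance 2 from each other, and likewise distinct data points. This is a metric because all values of $D$ lie in $[1,3]$. Its contrast is $c$, because $h\le H$ on $[1,\Delta]$, and $u'>Cu$ with $u\ge1$ implies $h(u')\ge h(u)+1$. ∎

### A.3 Proof of Theorem 4.1(b)

By Lemma A.2 and the inequality $c^H-1\ge H(c-1)$, it suffices to show that a Euclidean $(1,1+\varepsilon)$-separation has $\varepsilon\le17/\sqrt{ks}$.

Let $\sigma=\lfloor s/k\rfloor\ge2$ and $N=2\sigma$. Choose $k$ disjoint groups of $N$ labels. Keep the queries with one label per group, identified with $[N]^k$, and the data sets with $\sigma$ labels per group. Write $f(T)$ for the copy of $T$.

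Let $\Gamma$ be the group of permutations of labels within each group. Replace $g(S)$ by $\bigoplus_{\pi\in\Gamma}g(\pi S)$ and $f(T)$ by $\bigoplus_{\pi\in\Gamma}f(\pi T)$. This is again a separation, with squared thresholds $\sum_\pi\theta(\pi S)^2$, and all distances are now $\Gamma$-invariant.

All feasible pairs therefore have a common distance $\rho$, and infeasible pairs have distance at least $(1+\varepsilon)\rho$. Any two queries lie in a common data set, so the $g(S)$ have diameter at most $2\rho$. If $\rho=0$, all points would coincide, which is impossible. Rescale so that $\rho=1$, and move the mean of the $g(S)$ to the origin.

The Gram matrix $K$ of the $g(S)$ is now $\Gamma$-invariant, so they have equal norms, at most 2. Let $W$ be the copy of the data set consisting of the first $\sigma$ labels of each group. Then $\|W\|\le3$, and for $S\in[\sigma]^k$ and $S'\notin[\sigma]^k$,
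$$2\langle W,g(S)-g(S')\rangle=\|g(S')-W\|^2-\|g(S)-W\|^2\ge2\varepsilon.\tag{1}$$

By invariance, $K=\sum_{I\subseteq[k]}\tau_I\Pi_I$ with $\tau_I\ge0$. Here $\Pi_I$ projects onto the functions that have mean zero in each coordinate in $I$ and are constant in the others. Taking traces gives $\sum_I\tau_I(N-1)^{|I|}\le4N^k$.

Let $\mu$ be uniform on $[\sigma]^k$. Obtain $\nu$ from $\mu$ by replacing a uniformly random coordinate with a uniform element of $[N]\setminus[\sigma]$. Let $\chi$ be $+1$ on $[\sigma]$ and $-1$ elsewhere, and put $\chi_I(S)=\prod_{i\in I}\chi(S_i)$. Expanding $\mu(S)=N^{-k}\prod_i(1+\chi(S_i))$, and similarly for $\nu$, gives
$$\mu-\nu=\frac2{kN^k}\sum_I|I|\,\chi_I.$$
Each $\chi_I$ lies in the range of $\Pi_I$ and has squared norm $N^k$. Since $N-1\ge3$,
$$\|\mathbb E_\mu g-\mathbb E_\nu g\|^2=\frac4{k^2N^k}\sum_I|I|^2\tau_I\le\frac{16}{k^2}\max_{\ell\ge1}\frac{\ell^2}{(N-1)^\ell}\le\frac{32}{k^2(N-1)}.$$
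Averaging (1) and using $N-1\ge\sigma+1>s/k$ gives $\varepsilon\le3\sqrt{32/(ks)}<17/\sqrt{ks}$. ∎

### A.4 Proof of Theorem 4.1(c)

The direct sum above fails for $r>1$, because different permutations may divide the queries among the copies differently. We obtain symmetry from Ramsey's theorem instead.

Again let $\sigma=\lfloor s/k\rfloor$. For a finitely supported function $z$ on $\mathbb N^k$, let $z_I$ be its marginal on the coordinates in $I$.

**Lemma A.4.** *Let $0<\varepsilon\le1$ and $\gamma=\varepsilon/8$. Suppose Euclidean $(r,1+\varepsilon)$-separations exist for arbitrarily large $m$. Then there are weights $\alpha_I\ge0$, for $I\subseteq[k]$, summing to 1, and a cover of $[\sigma]^k$ by at most $r$ subsets $F$, such that*
$$\sum_I\alpha_I\|\mu_I-\nu_I\|_2^2\ge\gamma^2\tag{2}$$
*for every $F$ in the cover, every distribution $\mu$ on $F$, and every finitely supported distribution $\nu$ on $\mathbb N^k\setminus[\sigma]^k$.*

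*Proof.* **Step 1: normalize the thresholds.** Let $\omega=1+\varepsilon/4$, and call $\lfloor\log_\omega\theta(S)\rfloor$ the *level* of $S$. By Lemma A.3, two sets served by one copy have levels differing by less than $p=\lceil\log_\omega(2/\varepsilon)\rceil+2$.

For each integer $\ell$, let $\phi^{(\ell)}$ be the map $\varphi_t$ with $t=\omega^{-2\ell}$. Place the images for different $\ell$ in orthogonal subspaces. For $S$ of level $\ell$, put $G(S)=\phi^{(\ell)}(g(S))$.

Let $w$ be a copy of $T$, and consider the unit vector $W=\phi^{(\ell)}(w)$. If $w$ serves a set $S$ of level $\ell$, then $\|g(S)-w\|/\omega^\ell\le\omega/(1+\varepsilon)\le1-3\varepsilon/8$. Hence
$$\langle W,G(S)\rangle\ge e^{-1+3\varepsilon/8}\ge e^{-1}+\gamma.\tag{3}$$
If $S'\not\subseteq T$, then either its level differs from $\ell$ or $\|g(S')-w\|\ge\omega^\ell$. In both cases,
$$\langle W,G(S')\rangle\le e^{-1}.\tag{4}$$

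**Step 2: pass to a homogeneous set.** Fix $N>\sigma$. Color each $2k$-subset of $[m]$ by recording two things about its $k$-subsets, indexed by their positions in increasing order:

- their levels modulo $p$;
- all inner products $\langle G(S),G(S')\rangle$, rounded down to multiples of $1/N$.

The number of colors is bounded independently of $m$. For large $m$, Ramsey's theorem gives $kN+k$ labels whose $2k$-subsets all have the same color.

Split the first $kN$ of these labels into $k$ consecutive groups. Identify the sets having one label per group with $[N]^k$. For $S,S'\in[N]^k$, pad $S\cup S'$ to size $2k$ using the last $k$ labels. The positions of $S$ and $S'$ in the padded set depend only on the coordinatewise sign vector $\operatorname{sgn}(S-S')$. So all of $[N]^k$ has one level modulo $p$, and there is a function $\kappa_N:\{-,0,+\}^k\to[0,1]$ with
$$|\langle G(S),G(S')\rangle-\kappa_N(\operatorname{sgn}(S-S'))|\le1/N.$$

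Let $T$ consist of the first $\sigma$ labels of each group. The subsets $F\subseteq[\sigma]^k$ served by its copies cover $[\sigma]^k$. Within one $F$, levels are congruent modulo $p$ and differ by less than $p$, so they are equal. By (3) and (4), $\|\mathbb E_\mu G-\mathbb E_\nu G\|\ge\gamma$ for all $\mu$ on $F$ and $\nu$ on $[N]^k\setminus[\sigma]^k$.

Let $N\to\infty$ along a subsequence on which the cover is constant and $\kappa_N$ converges to some $\kappa$. The kernel $K(S,S')=\kappa(\operatorname{sgn}(S-S'))$ on $\mathbb N^k$ is positive semidefinite with unit diagonal. For all $\mu,\nu$ as in the statement, it satisfies
$$(\mu-\nu)^\top K(\mu-\nu)\ge\gamma^2.$$
From now on, $G(S)$ denotes unit vectors with Gram matrix $K$.

**Step 3: remove the order.** Fix a coordinate $i$, and let $S[a]$ be $S$ with that coordinate set to $a$. By symmetry of the inner product, $\langle G(S[a]),G(S[a'])\rangle$ has one value for all $a\ne a'$. So the averages of $G(S[a])$ over $1\le a\le h$ and over $h+2\le a\le2h+1$ are within $2/\sqrt h$ of each other.

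Take the inner products of these two averages with $G(S'[h+1])$, for any $S'$, and let $h\to\infty$. This shows that $\kappa$ is unchanged when its $i$-th argument switches from $-$ to $+$. Thus $K(S,S')$ depends only on which coordinates agree. By Möbius inversion, there are reals $\alpha_I$ with
$$K(S,S')=\sum_I\alpha_I\mathbf 1[S_I=S'_I],\qquad\text{so}\qquad z^\top Kz=\sum_I\alpha_I\|z_I\|_2^2.$$

The unit diagonal gives $\sum_I\alpha_I=1$. To see that $\alpha_I\ge0$, let $z$ be the product of $\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}$ in each coordinate in $I$ and the uniform distribution on $[h]$ in the others. Then $z_J=0$ unless $J\supseteq I$, in which case $\|z_J\|_2^2=2^{|I|}h^{-|J\setminus I|}$. So $0\le z^\top Kz\to2^{|I|}\alpha_I$ as $h\to\infty$. ∎

**Lemma A.5.** *If $\gamma\le1/k$, every set $F$ in Lemma A.4 has $|F|\le(2e/(\gamma k))^{2k}$.*

*Proof.* Let $\Lambda(j)=(2e/(\gamma j))^{2j}$ and $\Lambda(0)=1$. Suppose $|F|>\Lambda(k)$. Choose a smallest $P\subseteq[k]$ for which some $F_0\subseteq F$ is constant on the coordinates outside $P$ and has $|F_0|>\Lambda(|P|)$. Put $j=|P|$. Then $j\ge1$, since a family that is constant on all coordinates has at most one member.

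Let $\mu$ be uniform on $F_0$, and put $a=\gamma j/2\le1/2$. By minimality, fixing $\ell\ge1$ coordinates of $P$ leaves at most $\Lambda(j-\ell)$ members of $F_0$. Moreover,
$$\frac{\Lambda(j-\ell)}{\Lambda(j)}=\Big(\frac{\gamma j}{2e}\Big)^{2\ell}\Big(\frac j{j-\ell}\Big)^{2(j-\ell)}\le a^{2\ell},$$
where the second factor is read as 1 when $\ell=j$. So if $|I\cap P|=\ell\ge1$, every atom of $\mu_I$ has mass at most $a^{2\ell}$, and $\|\mu_I\|_2\le a^\ell$.

Define $\nu$ by drawing from $\mu$, choosing $i\in P$ uniformly, and replacing coordinate $i$ by a uniform element of $\{\sigma+1,\dots,\sigma+h\}$. If $I\cap P$ is empty, then $\nu_I=\mu_I$. Otherwise $\nu_I=(1-\ell/j)\mu_I+(\ell/j)\xi$, where $\xi$ is a distribution whose atoms have mass at most $1/h$. Since $\ell a^{\ell-1}\le1$,
$$\|\mu_I-\nu_I\|_2\le\frac\ell j\big(a^\ell+h^{-1/2}\big)\le\frac\gamma2+h^{-1/2}.$$
For $h>4/\gamma^2$, this contradicts (2). ∎

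To prove part (c), set $\varepsilon=64r^{1/(2k)}/\sqrt{ks}$. The bound on $r$ gives $\varepsilon\le1/k$. If Euclidean $(r,1+\varepsilon)$-separations existed for arbitrarily large $m$, the two lemmas would give
$$\sigma^k\le r\Big(\frac{16e}{\varepsilon k}\Big)^{2k}=\Big(\frac{e^2s}{16k}\Big)^k.$$
This is false, because $\sigma\ge s/(2k)$ and $e^2<8$. So no such separation exists once $m$ is large. Only finitely many $r$ are in range, so one threshold $m_0(s,k)$ works for all of them. Lemma A.2 now gives $H(c-1)\le c^H-1<\varepsilon$. ∎

## B Omitted Proofs of Section 5

### B.1 Proof of Theorem 5.1

Split $[m]$ into $s$ groups of $N$ labels. A *random set* $T$ takes one uniform label from each group, independently. For a family $\Phi$ of $k$-sets, let $\Phi[T]$ denote its members contained in $T$. Put $\beta=8B+1$, so that $2ek\beta\le\sqrt N$.

**Lemma B.1.** *For every fixed family $\Phi$ and integer $L\ge k$,*
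$$\Pr\Big[|\Phi[T]|>\max\big\{2\tbinom Lk,\ |\Phi|/\beta\big\}\Big]\le2N^{-L/4}.$$

*Proof.* Assume $\Phi$ is nonempty. The degree of a label is the number of members containing it, so the degrees sum to $k|\Phi|$. Call a label *heavy* if its degree exceeds $h=|\Phi|/(\beta L)$. There are at most $k\beta L$ heavy labels.

Let $Y$ count the heavy labels in $T$. Let $Z$ be the total degree of the other labels in $T$, divided by $h$. Each is a sum of independent $[0,1]$ variables, with mean at most $k\beta L/N$. The Chernoff bound gives
$$\Pr[Y\ge L]\le(ek\beta/N)^L,\qquad\Pr[Z\ge L/2]\le(2ek\beta/N)^{L/2}.$$
Both are at most $N^{-L/4}$. Outside these events, $|\Phi[T]|\le\binom Lk+|\Phi|/(2\beta)$, which is at most the stated maximum. ∎

**Parameters.** Let $E=\lceil1/\varepsilon\rceil$. Lowering the error to $1/E$ cannot increase the overhead, so we work with that error. Put $L=A_0kE^2$ for a large integer constant $A_0$, and $A=4A_0$. Then $L\le Ak/\varepsilon^2$.

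Recall $1/2$ forces at least $n/2$ points to own a vector, which proves the bound when $L>s$. So assume $L\le s$. We may also assume that at most $nm^k$ vectors are stored, and discard those that no query reaches.

**Compressing a scheme.** There are at most $m^{2k}$ probes. Write $g_a$ and $\theta_a$ for the center and radius of probe $a$. Call an ordered pair of probes $(a,b)$ *eligible* if $\theta_a\le\theta_b$ and $\|g_b-g_a\|\le2\theta_b$. For such a pair, put $u_{ab}=(g_b-g_a)/\theta_b$ and $\rho_{ab}=\theta_a/\theta_b$.

The *anchor* of a stored vector $w$ is a probe $a$ of smallest radius among those whose balls contain $w$. Put $z_w=(w-g_a)/\theta_a$. Every probe $b$ whose ball contains $w$ forms an eligible pair $(a,b)$. For every eligible pair $(a,b)$,
$$\|g_b-w\|^2/\theta_b^2=\|u_{ab}-\rho_{ab}z_w\|^2.\tag{5}$$

The $u_{ab}$ and $z_w$ are $m^{O(k)}$ vectors of norm at most 2. Give each a *code* consisting of its norm, rounded to a multiple of $1/(1000E)$, and its signs against $O(E^2k\log m)$ common random hyperplanes. A random hyperplane separates two nonzero vectors with probability equal to their angle divided by $\pi$. By Hoeffding's inequality and a union bound, some choice of hyperplanes estimates all these angles within $1/(1000E)$.

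A fixed formula therefore computes (5) within $1/(2E)$, given the two codes and $\rho_{ab}$ rounded to a multiple of $1/(100E)$. We record this information in two parts:

- The *key* of $w$ is its anchor and the code of $z_w$. It has $O(E^2k\log m)$ bits. Since $m\le N^2$, this is at most $(L/4)\log_2N-5$ when $A_0$ is large.
- The *table* records $E$, the query of each probe, and the eligible pairs with their codes and rounded ratios. Since $L\le s$, it takes at most $m$ bits per pair of probes, and at most $m^{6k}$ bits in total.

A table and a key with anchor $a$ determine a family $\Phi$. It contains $S$ if some probe $b$ of $S$ has $(a,b)$ eligible and the estimate of (5) at most $1+1/E$. Let $\Phi_w$ be the family decoded for $w$. It contains every query that reaches $w$. Moreover, $w$ is exposed to every query in $\Phi_w$, because $1+3/(2E)<(1+1/E)^2$.

**Choosing the dataset.** Call $T$ *bad* for a table if some key decodes to a family for which the event of Lemma B.1 occurs. For a fixed table, a union bound over keys shows that a random set is bad with probability at most $1/16$.

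Draw $n=m^{8k}$ random sets independently. By Hoeffding's inequality, more than $n/8$ of them are bad with probability at most $e^{-n/128}$. There are at most $2^{m^{6k}+1}$ tables, and $m\ge2500$. So some dataset has at most $n/8$ bad points for every table simultaneously. Fix this dataset.

**Counting matches.** Let $M=n\binom sk$ be the number of feasible pairs, and let $R$ be the number of stored vectors. Bad points account for at most $M/8$ feasible pairs. If $w$ is owned by a set $T$ that is not bad, then
$$|\Phi_w[T]|\le2\binom Lk+\frac{|\Phi_w\setminus\Phi_w[T]|}{\beta-1}.$$
Each member of $\Phi_w\setminus\Phi_w[T]$ contributes to the overhead, so the last terms sum to at most $BM/(8B)=M/8$. Recall at least $1/2$ therefore gives
$$\frac M2\le\frac M8+2R\binom Lk+\frac M8.$$
Since $k\le L\le s$,
$$R\ge\frac n8\cdot\frac{\binom sk}{\binom Lk}\ge\frac n8\Big(\frac sL\Big)^k\ge\frac n8\Big(\frac{\varepsilon^2s}{Ak}\Big)^k.$$

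**The converse.** A Euclidean $(r,1+\varepsilon)$-separation is a range scheme with recall 1 and overhead 0, using the single probe $(g(S),\theta(S)/(1+\varepsilon))$. Let $r=\lceil(66^2\varepsilon^2ks)^k\rceil$. If $r\le(s/k)^k$, Theorem 4.1(a) and Lemma A.2, with $H=1$, provide such a separation. Otherwise, give each $k$-set its own basis vector, and store for each point the vectors of its $k$-subsets. Probes of radius $1/2$ then suffice, and there are $\binom sk\le e^kr$ vectors per point. ∎

### B.2 Proof of Corollary 5.2

Take the dataset of Theorem 5.1 with $B=1$ and $N=2500s^2$, leaving any further labels unused. By Lemma A.2, a Euclidean fusion with contrast $c>1$ gives an $(r,c^H)$-separation of it. This is a range scheme with recall 1 and overhead 0 at error $\varepsilon=\min\{1,c^H-1\}$. Hence $8r\ge(\varepsilon^2s/(Ak))^k$. The assumption on $r$ forces $\varepsilon<1$, so
$$H(c-1)\le\varepsilon\le r^{1/(2k)}\sqrt{8Ak/s}.\qquad∎$$

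### B.3 Proof of Lemma 5.3

Rubinstein (2018) gives, for each $2\le t\le m$, the following public-coin protocol for disjointness of subsets of $[m]$. Merlin sends Alice $O(m\log t/t)$ bits before the coins are tossed. Bob then sends Alice $b=O(t\log t)$ bits, which depend only on his set and the coins. If the sets are disjoint, some message from Merlin makes Alice always accept. Otherwise she accepts each message with probability at most $1/2$.

We turn the protocol into vectors as in that paper. Since $m=2^{14}k$, a large constant $t$ makes Merlin's message at most $k$ bits, and $b$ is then constant. Give Alice $[m]\setminus T$ and Bob $S$. Index coordinates by pairs consisting of a coin outcome and a message from Bob, and let $J$ be the number of coin outcomes.

Map $S$ to the indicator of the pairs Bob produces, divided by $\sqrt J$. For each of Merlin's at most $2^k$ messages, give $T$ the indicator of the pairs Alice accepts, divided by $\sqrt{J2^b}$ and padded to unit norm in one extra coordinate.

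The inner product is $2^{-b/2}$ times the acceptance probability. Its maximum over the copies equals $2^{-b/2}$ if $S\subseteq T$, and is at most half of that otherwise. Lemma A.1 applies with the constant $\delta=2^{-b/2-1}$. ∎
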